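\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Bv}{\mathbf{B}_{\mathrm{FK}}}
\newcommand{\uv}{\underline{v}}
\newcommand{\uw}{\underline{w}}
\newcommand{\pen}[1]{|#1|_{\mathrm{pen}}}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jmp}[1]{[\![#1]\!]}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Penalty lower bounds for HDG preconditioners]{Penalty lower bounds for block-diagonal preconditioners of planar divergence-conforming HDG methods with projected jumps}
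\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the Fu--Kuang preconditioner for the condensed $H(\mathrm{div})$-conforming HDG scheme with projected jumps depends on the penalty parameter $\alpha$. We work on quasi-uniform planar meshes, with fixed degree $k$ and reaction coefficient $\tau\le\mu h^{-2}$. For even $k$, bounded ratio $\lambda/\mu$ of the Lam\'e parameters, and any such mesh of a simply connected polygon, the $j$-th eigenvalue of the preconditioned velocity block has the exact order $\min\{1,\alpha^{-1}+j^2h^4\}$. Its condition number is therefore of order $\min\{\alpha,h^{-4}\}$. This lower bound persists for every subspace smoother with patches of size $O(h)$, every continuous auxiliary space and, for the full system, every pressure block. It extends to the Stokes limit for even $k\ge4$ on meshes without nearly singular interior vertices. On the uniform three-direction mesh we obtain the sharp lower bound $\alpha$ for all $k\ge1$ and all $\lambda$, provided that $\alpha\le h^{-2}$. For even $k$, the obstruction is a clamped plate problem hidden in the kernel of the penalty.
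\end{abstract}
\maketitle

\section{Introduction}
Divergence-conforming hybridizable discontinuous Galerkin (HDG) schemes conserve mass exactly and reduce, by static condensation, to a system for facet unknowns and one pressure value per element \cite{Lehrenfeld10,LS16}. They are commonly used with \emph{projected jumps}: for velocities of degree $k$, only the projection of the tangential jump onto degree $k-1$ is penalized. This saves facet unknowns at no cost in the order of convergence \cite{LS16,Oikawa15}.

Fu and Kuang \cite{FK} gave a block-diagonal preconditioner for the condensed system which is uniform in the mesh size $h$ and in the coefficients $\mu,\lambda,\tau$ of the generalized Stokes and elasticity equations. Its velocity block is an auxiliary space preconditioner \cite{Xu96,Fu21} that combines a local smoother with continuous piecewise linears. Bounds explicit in the degree were later obtained for related schemes by Kogler, Lederer and Sch\"oberl \cite{KLS}, and Henr\'iquez, Lee and Rhebergen \cite{HLR} treated another condensed HDG scheme uniformly in the physical parameters.

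The penalty parameter $\alpha$ is kept fixed in \cite{FK}. There is good reason to expect that it could be added to the list of harmless parameters. For interior penalty methods without projection, a conforming space and local solves give bounds independent of the penalty \cite{ASVZ}. Pazner \cite{Pazner} proved this in $H(\mathrm{div})$, on certain classes of meshes, with vertex patches and a lowest-order continuous space. These are the ingredients of the preconditioner implemented in \cite{FK}. For projected jumps, condition numbers of a lowest-order scheme were computed as functions of $\alpha$ in \cite{GKLS}, but we know of no lower bound for this type of preconditioner.

In this paper, we show that this extension is impossible and determine the loss. All results are for quasi-uniform planar meshes, fixed $k$, and $\tau\le\mu h^{-2}$.
\begin{enumerate}
\item Let $k$ be even, and suppose either that $\lambda\lesssim\mu$, or that $k\ge4$ and no interior vertex is nearly singular. Any subspace smoother with patches of radius $H$, combined with any continuous auxiliary space and any pressure block, gives a condition number $\gtrsim\min\{\alpha h^2/H^2,H^{-4}\}$ (Theorem \ref{thm:even}).
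\item For even $k$, $\lambda\lesssim\mu$ and a simply connected domain, the vertex-patch preconditioner of \cite{FK} attains this bound on the velocity block. We find all its eigenvalues up to constants (Theorem \ref{thm:sharp}).
\item On the uniform three-direction mesh, the velocity block has condition number $\simeq\alpha$ for every $k\ge1$ and $0<\lambda\le\infty$, as long as $\alpha\le h^{-2}$. The lower bound again holds for all smoothers with $H\simeq h$ (Theorem \ref{thm:uniform}).
\item For odd $k$ and finite $\lambda$, the vertex-patch condition number grows linearly in $\alpha$, without saturating, on any fixed mesh with four interior vertices of odd valence (Theorem \ref{thm:odd}).
\end{enumerate}

The projection leaves one Legendre mode of the tangential jump unpenalized on each edge. For even $k$, the amplitudes of these modes behave like forces in the bars of a framework, and the penalty measures their failure to be in equilibrium. Equilibrium forces come from a piecewise linear Airy function, whose energy is that of a clamped plate. Continuous auxiliary spaces do not see this function, and local smoothers treat it as poorly as they treat any fourth-order problem. Several ingredients here are classical: the link between self-stresses and polyhedral Airy functions \cite{Maxwell,CW}, the role of parity in high-order Crouzeix--Raviart spaces \cite{FS83,SB06}, and the principle that a robust subspace correction must split the kernel of the dominant term \cite{Schoberl99,LWXZ}.

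Section \ref{sec:scheme} describes the scheme and the class of preconditioners. Section \ref{sec:bounds} contains the reduction to a framework and the results for even degrees. Section \ref{sec:examples} gives the examples that cover odd degrees, and Section \ref{sec:conclusion} concludes.

\section{The HDG Scheme and its Preconditioners}\label{sec:scheme}
\subsection{Notation and finite element spaces}
Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz polygon and $\Th$ a conforming, shape-regular, quasi-uniform triangulation with maximal diameter $h$. The set $\Eh$ contains all edges, including those on $\partial\Omega$. Each edge $e$ runs from a vertex $e^-$ to a vertex $e^+$. It has unit tangent $t_e$, and its unit normal $n_e$ points to the left. Functions are extended by zero outside $\Omega$, and $\jmp{v}$ is the left trace minus the right trace. We put $\curl\psi=(\partial_2\psi,-\partial_1\psi)$, so that $\curl\psi\cdot t_e=\nabla\psi\cdot n_e$.

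Fix $k\ge1$. On each edge, $L_k$ is the Legendre polynomial with $L_k(e^+)=1$ and $L_k(e^-)=(-1)^k$, and $\Pi$ is the $L^2$ projection onto $\mathcal P^{k-1}(e)$. We write $I_m$ for Lagrange interpolation of degree $m$, $\eta_z$ for the hat function of a vertex $z$, and $S_0$ for the span of the interior hat functions. The symbol $\|\cdot\|$ denotes the $L^2(\Omega)$ norm of a function and the Euclidean norm of a vector. Constants in $\lesssim$ and $\simeq$ may depend on $\Omega$, $k$, the mesh regularity and the constants in our hypotheses. They do not otherwise depend on $h$, the patch radius $H$, the parameters $\alpha,\tau,\lambda$, or the eigenvalue index $j$.

The discrete velocities are pairs $\uv=(v,\hat v)$. Here $v\in H_0(\mathrm{div};\Omega)$ is piecewise of degree $k$, and $\hat v|_e\in\mathcal P^{k-1}(e)$ vanishes on boundary edges. A continuous piecewise $\mathcal P^k$ field $u$ that vanishes on $\partial\Omega$ is identified with the pair $(u,\Pi(u\cdot t))$.

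\subsection{The model problem and its discretization}
The equations are
\[
-\nabla\cdot(2\mu D(u))+\tau u+\nabla p=f,\qquad \nabla\cdot u+\lambda^{-1}p=0,\qquad u|_{\partial\Omega}=0,
\]
where $D$ is the symmetric gradient. After scaling, we assume throughout that
\[
\mu=1,\qquad 0\le\tau\le h^{-2},\qquad 0<\lambda\le\infty .
\]
With $\nu$ the outer normal of $K$, the symmetric velocity form of \cite{FK} is given by
\[
a(\uv,\uv)=\tau\|v\|^2+2\sum_{K\in\Th}\Big(\|D(v)\|_K^2-2\langle t\cdot D(v)\nu,\,v\cdot t-\hat v\rangle_{\partial K}\Big)+2\alpha k^2\pen{\uv}^2,
\]
where
\[
\pen{\uv}^2:=h^{-1}\sum_{K\in\Th}\|\Pi(v\cdot t)-\hat v\|_{\partial K}^2 .
\]
Continuous fields have zero penalty. Fix a value $\alpha_*$ for which $a$ is coercive, and assume $\alpha\ge\alpha_0:=\max\{1,2\alpha_*\}$. The norm equivalence in \cite[Section 2.2]{FK} at $\alpha_*$, together with the discrete Korn inequality \cite{Brenner04,MW06}, then gives
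\begin{equation}\label{eq:energy}
a(\uv,\uv)\simeq\en{\uv}^2:=\tau\|v\|^2+\|\nabla_hv\|^2+\alpha\pen{\uv}^2 .
\end{equation}

\subsection{Static condensation and the preconditioners}
The \emph{trace} $\tr\uv$ consists of $v\cdot n_e$ and $\hat v$ on the interior edges. Let $\G$ be the space of traces, and let $\Pi_0$ be the projection onto piecewise constants. Eliminating the element unknowns as in \cite[Section 2.3]{FK} leaves the matrix
\[
\mathcal A=\begin{bmatrix}\A&\mathbf G\\ \mathbf G^{\mathrm T}&-\lambda^{-1}\mathbf M\end{bmatrix},
\]
acting on $\G$ and the piecewise constant pressures of mean zero. Here $\mathbf M$ is the mass matrix, $\langle\mathbf Gq,\tr\uv\rangle=-(q,\nabla\cdot v)$, and
\begin{equation}\label{eq:condensed}
\langle\A g,g\rangle=\min_{\tr\uv=g}\Big(a(\uv,\uv)+\lambda\|(I-\Pi_0)\nabla\cdot v\|^2\Big).
\end{equation}
We use the convention $\infty\cdot0=0$.

Call $g\in\G$ \emph{conforming} if its normal components are those of a continuous piecewise $\mathcal P^k$ field vanishing on $\partial\Omega$. Let $H\ge h$ and $\G=\sum_i\G_i$. Suppose that the traces in $\G_i$ are supported on edges inside the closed disc with center $x_i$ and radius $H$, and that the doubled discs have bounded overlap. The additive smoother $\R_a$ is defined by
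\[
\langle\R_af,f\rangle=\sum_i\sup_{g\in\G_i}\frac{\langle f,g\rangle^2}{\langle\A g,g\rangle}.
\]
We say that $\B\in\mathcal B(H)$ if $\B=\R+\B_c$, where $\R\simeq\R_a$ is symmetric and $\B_c$ is \emph{any} symmetric positive semidefinite matrix whose range is conforming. This includes Jacobi and block Jacobi smoothers. It also includes a symmetric block Gauss--Seidel sweep, which is equivalent to $\R_a$ with constants depending only on the overlap \cite[Section 4]{XZ17}. The term $\B_c$ may be a multigrid cycle, or even an exact solve, on the whole continuous space of degree $k$.

Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $\B\A$. For an arbitrary symmetric positive definite pressure block $\B_p$, let $\theta_1^+\le\theta_2^+\le\cdots$ be the positive eigenvalues of $\mathrm{diag}(\B,\B_p)\mathcal A$. Since $\R_a\A$ is a sum of $\A$-orthogonal projections, we have $\theta_{\max}\gtrsim1$. Testing with zero pressure gives $\theta^+_{\max}\ge\theta_{\max}$. An upper bound for $\theta_1$ or $\theta_1^+$ therefore bounds the corresponding spectral condition number $\kappa$ from below.

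The preconditioner $\Bv\in\mathcal B(h)$ implemented in \cite{FK} has one subspace $\G_z$ for each vertex $z$, consisting of the traces supported on the edges through $z$. Its auxiliary space is $S_0^2$, with a spectrally equivalent solver for $a_0(u,u)=2\|\nabla u\|^2+\tau\|u\|^2$. Thus
\begin{equation}\label{eq:split}
\langle\Bv^{-1}g,g\rangle\simeq\inf\Big\{a_0(u_0,u_0)+\sum_z\langle\A g_z,g_z\rangle:\ g=\tr u_0+\sum_zg_z,\ u_0\in S_0^2,\ g_z\in\G_z\Big\}.
\end{equation}
Fields in $S_0^2$ have zero penalty and piecewise constant divergence. With bounded overlap, this gives $\theta_{\max}\simeq1$ for $\Bv$.

\section{Lower Bounds for the Condensed System}\label{sec:bounds}
\subsection{Reduction to a bar framework}
Since the normal jumps vanish, $\jmp{v}=J_et_e$ on each edge, for some $J_e\in\mathcal P^k(e)$. Define
\[
c_e=\tfrac12\big(J_e(e^+)+(-1)^kJ_e(e^-)\big),\qquad d_e=J_e(e^+)-(-1)^kJ_e(e^-),
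\]
and write $c(v)=(c_e)_{e\in\Eh}$. The \emph{equilibrium matrix} $\E$ maps edge values to vectors at the vertices. It is defined through its transpose,
\begin{equation}\label{eq:E}
(\E^{\mathrm T}y)_e=t_e\cdot\big(y(e^+)-(-1)^ky(e^-)\big).
\end{equation}
For even $k$, the equation $\E c=0$ says that the bar forces $c_e$ balance at every vertex. Let $\mathcal E_i$ be the set of edges of those triangles that have an edge in the support of $\G_i$. These edges lie within distance $2H$ of $x_i$.

\begin{lemma}\label{lem:frame}
The vector $c(v)$ depends only on $g=\tr\uv$, and we also denote it by $c(g)$. It vanishes if $g$ is conforming, and it is supported on $\mathcal E_i$ if $g\in\G_i$. Moreover,
\begin{align}
\|c(g)\|^2+\alpha\|\E c(g)\|^2&\lesssim\langle\A g,g\rangle,\label{eq:frame}\\
h^{-1}\sum_{e\in\Eh}\|J_e\|_e^2&\lesssim\pen{\uv}^2+\|c(v)\|^2.\label{eq:fulljump}
\end{align}
\end{lemma}
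\begin{proof}
The value of $v|_K$ at a vertex of $K$ is determined by its normal components on the two edges that meet there. This proves the first three assertions.

The jumps met on a loop around a vertex $z$ sum to zero:
\[
\sum_{e^-=z}J_e(z)t_e-\sum_{e^+=z}J_e(z)t_e=0 .
\]
This also holds at boundary vertices, because $v=0$ outside $\Omega$. Inserting $J_e(e^+)=c_e+d_e/2$ and $J_e(e^-)=(-1)^k(c_e-d_e/2)$, we obtain
\begin{equation}\label{eq:balance}
|(\E c)(z)|\le\tfrac12\sum_{e\ni z}|d_e| .
\end{equation}
As $\hat v$ is single-valued and zero on $\partial\Omega$, we have $h^{-1}\sum_e\|\Pi J_e\|_e^2\lesssim\pen{\uv}^2$. The remainder $J_e-\Pi J_e$ is a multiple $\beta_eL_k$, which contributes $\beta_e$ to $c_e$ and nothing to $d_e$. Hence $\|d\|\lesssim\pen{\uv}$ and $\|c-\beta\|\lesssim\pen{\uv}$, and \eqref{eq:fulljump} follows. The trace and Poincar\'e inequalities give $\|\beta\|\lesssim\|\nabla_hv\|$. Applying these bounds and \eqref{eq:balance} to the minimizer in \eqref{eq:condensed} proves \eqref{eq:frame}.
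\end{proof}

For $\gamma\in\mathbb R^{\Eh}$, we measure the local distance to the range of $\E^{\mathrm T}$ by
\[
W(\gamma):=\sum_i\inf_y\Big(\alpha^{-1}\|y\|^2+\sum_{e\in\mathcal E_i}|\gamma_e-(\E^{\mathrm T}y)_e|^2\Big).
\]

\begin{lemma}\label{lem:test}
Let $\B\in\mathcal B(H)$, and let $T$ be a $j$-dimensional space of discrete velocities. Suppose that for each nonzero $\uv\in T$ there is a $\gamma$ with $\langle\gamma,c(v)\rangle\ne0$ and
\[
\big(a(\uv,\uv)+\lambda\|\nabla\cdot v\|^2\big)\,W(\gamma)\le\varepsilon\,\langle\gamma,c(v)\rangle^2 .
\]
Then $\theta_j\lesssim\varepsilon$, and $\theta_j^+\lesssim\varepsilon$ for every pressure block.
\end{lemma}
\begin{proof}
Define $f$ by $\langle f,g\rangle=\langle\gamma,c(g)\rangle$. It annihilates conforming traces, so $\langle\B_cf,f\rangle=0$. For $g\in\G_i$ and any $y$,
\[
\langle f,g\rangle=\langle y,\E c(g)\rangle+\sum_{e\in\mathcal E_i}\big(\gamma_e-(\E^{\mathrm T}y)_e\big)c_e(g).
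\]
The Cauchy--Schwarz inequality and \eqref{eq:frame} now give $\langle\B f,f\rangle\lesssim W(\gamma)$. Let $g=\tr\uv$, which is nonzero because $c(g)\neq0$. From $\langle f,g\rangle^2\le\langle\B f,f\rangle\langle\B^{-1}g,g\rangle$ and \eqref{eq:condensed},
\[
\langle\A g,g\rangle+\lambda\|\Pi_0\nabla\cdot v\|^2\le a(\uv,\uv)+\lambda\|\nabla\cdot v\|^2\lesssim\varepsilon\langle\B^{-1}g,g\rangle .
\]
The min--max principle yields $\theta_j\lesssim\varepsilon$.

Let $n_p$ be the dimension of the pressure space. For every pressure $q$, the quadratic form of $\mathcal A$ at $(g,q)$ is at most the left-hand side of the last display. Hence the Rayleigh quotient of the preconditioned matrix is $\lesssim\varepsilon$ on a space of dimension $n_p+j$. Since $\A$ and the negative pressure Schur complement are positive definite, exactly $n_p$ eigenvalues are negative. Therefore $\theta_j^+\lesssim\varepsilon$.
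\end{proof}

\subsection{The lower bound for even degrees}
Let $k$ be even. For $\phi\in S_0$ put $s(\phi)_e=\jmp{\nabla\phi}\cdot n_e$. The field $\curl\phi$ has the constant jumps $J_e=s(\phi)_e$, so $\E s(\phi)=0$ by \eqref{eq:balance}. This is Maxwell's self-stress with Airy function $\phi$. We assume one of the following two conditions.
\begin{enumerate}
\item[(a)] $\lambda\lesssim1$.
\item[(b)] $k\ge4$, and at each interior vertex $z$ every symmetric matrix $X$ can be written as $\sum_{e\ni z}m_e\,n_e\otimes n_e$ with $\sum_e|m_e|\lesssim|X|$.
\end{enumerate}
Condition (b) excludes nearly singular interior vertices. It holds if, at each interior vertex, three of the edges lie on lines whose mutual angles are bounded below. It places no restriction on $\lambda$.

Let $b$ be the continuous piecewise $\mathcal P^k$ function that equals $L_k$ on every edge and vanishes at the Lagrange nodes inside the triangles. It exists because $L_k=1$ at both endpoints, and $|b|\lesssim1$.

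\begin{lemma}\label{lem:lift}
Let $k$ be even. Let $\varphi\in C_c^\infty(\Omega)$ satisfy $|\nabla^2\varphi|\lesssim1$, with support at distance more than $2h$ from $\partial\Omega$. There is a discrete velocity $\uv$, supported within $2h$ of the support of $\varphi$, such that
\[
\pen{\uv}=0,\qquad c(v)=s(I_1\varphi),\qquad |v|\lesssim h,\qquad|\nabla_hv|\lesssim1 .
\]
Under (b), it can be chosen with $\nabla\cdot v=0$.
\end{lemma}
\begin{proof}
Put $s=s(I_1\varphi)$. Since $|\nabla I_1\varphi-\nabla\varphi|\lesssim h$, we have $|s_e|\lesssim h$. It suffices to find a normal-continuous $v$ of the stated size with $J_e=s_eL_k$. Then $\hat v:=\Pi(v\cdot t)$ is single-valued and the penalty vanishes. One choice is
\[
v=b\curl I_1\varphi-I_k(b\curl\varphi).
\]
The second term is continuous, so the jumps are correct. On each triangle $v=I_k\big(b\curl(I_1\varphi-\varphi)\big)$, which gives the bounds.

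Under (b) we construct $v=\curl\psi$, using second derivatives at the vertices in the manner of Morgan and Scott \cite{MS75}. Fix an interior vertex $z$ and orient its edges away from it; this does not change $s_e$, $J_e$ or $L_k$. Let $\delta_e=s_e\,\partial_{t}L_k(z)=O(1)$. By (b), there are $m_e=O(1)$ for which the matrices
\[
\delta_e(n_e\otimes t_e+t_e\otimes n_e)+m_e\,n_e\otimes n_e,\qquad e\ni z,
\]
sum to zero. They are therefore the jumps of symmetric matrices $X_{K,z}=O(1)$, $K\ni z$. We take $X_{K,z}=0$ if all $s_e$ with $e\ni z$ vanish, and also at boundary vertices.

Define $\psi|_K\in\mathcal P^{k+1}(K)$ by its Argyris degrees of freedom. At each vertex $z$ of $K$, set
\[
\psi(z)=0,\qquad\nabla\psi(z)=\nabla I_1\varphi|_K-\nabla\varphi(z),\qquad\nabla^2\psi(z)=X_{K,z}.
\]
Set to zero the edge and interior moments of $\psi$ against $\mathcal P^{k-5}$, and the edge moments of $\partial_n\psi$ against $\mathcal P^{k-4}$.

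On an edge, $\jmp{\psi}$ vanishes together with two tangential derivatives at both ends, and it is orthogonal to $\mathcal P^{k-5}$. So $\jmp\psi=0$. The polynomials $\jmp{\partial_n\psi}$ and $s_eL_k$ have the same values and first derivatives at both ends, and both are orthogonal to $\mathcal P^{k-4}$. So they are equal. Scaling gives $|\nabla\psi|\lesssim h$ and $|\nabla^2\psi|\lesssim1$.
\end{proof}

\begin{theorem}[Lower bound for even degrees]\label{thm:even}
Let $k$ be even, assume (a) or (b), and let $\B\in\mathcal B(H)$. There is a constant $c_0>0$ such that, for every pressure block,
\[
\theta_j,\ \theta_j^+\ \lesssim\ \frac{H^2}{\alpha h^2}+j^2H^4,\qquad1\le j\le c_0H^{-2}.
\]
In particular, both condition numbers are $\gtrsim\min\{\alpha h^2/H^2,\,H^{-4}\}$.
\end{theorem}
\begin{proof}
The domain contains $j$ disjoint discs of radius $r\simeq j^{-1/2}$. Taking $c_0$ small makes $r/H$ as large as we need. Fix a nonzero $\Phi\in C_c^\infty$ supported in $\{|x|<1/2\}$. For one of the discs, with center $x_0$, put
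\[
\varphi(x)=r^2\Phi\big((x-x_0)/r\big),\qquad w=\Delta\varphi,\qquad\gamma_e=\int_ew\,ds ,
\]
and take $\uv$ from Lemma \ref{lem:lift}. Since $\tau h^2\le1$, under either (a) or (b) we have
\begin{equation}\label{eq:t1}
a(\uv,\uv)+\lambda\|\nabla\cdot v\|^2\lesssim r^2 .
\end{equation}
The distribution $\Delta I_1\varphi$ is the measure with density $s(I_1\varphi)_e$ on each edge $e$. As $|I_1\varphi-\varphi|\lesssim h^2$ and $|\Delta^2\varphi|\lesssim r^{-2}$,
\begin{equation}\label{eq:t2}
\langle\gamma,c(v)\rangle=\int_\Omega I_1\varphi\,\Delta^2\varphi=r^2\int|\Delta\Phi|^2+O(h^2)\gtrsim r^2 .
\end{equation}

To estimate $W(\gamma)$, consider a patch $i$ and use the complex coordinate $\zeta=x-x_i$. Regard $\nabla w(x_i)$ as a complex number $\omega$, and define the vector field
\[
y=w(x_i)\,\zeta+\tfrac12\,\overline{\omega}\,\zeta^2 .
\]
It is holomorphic, so $D(y)=(\operatorname{Re}y')I$, and $\operatorname{Re}y'$ is the linear Taylor polynomial of $w$ at $x_i$. Hence $(\E^{\mathrm T}y)_e=\int_e\operatorname{Re}y'\,ds$. Using $|\nabla^mw|\lesssim r^{-m}$, we get on $\mathcal E_i$
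\[
|y|\lesssim H,\qquad|\gamma_e-(\E^{\mathrm T}y)_e|\lesssim hH^2r^{-2}.
\]
We set $y=0$ at all vertices that do not belong to an edge of $\mathcal E_i$. There are $O(r^2/H^2)$ patches on which $\gamma\neq0$, and each has $O(H^2/h^2)$ edges and vertices. Therefore
\begin{equation}\label{eq:t3}
W(\gamma)\lesssim\frac{r^2}{h^2}\Big(\frac{H^2}{\alpha}+\frac{h^2H^4}{r^4}\Big).
\end{equation}

Let $T$ be the span of the $j$ velocities $\uv_m$ obtained in this way, and pair $\sum_m\xi_m\uv_m$ with $\sum_m\xi_m\gamma_m$. The supports belonging to different discs are disjoint, and each patch meets the support of at most one $\gamma_m$. So \eqref{eq:t1}--\eqref{eq:t3} hold for these combinations, with an extra factor $\sum_m\xi_m^2$ on the right. Lemma \ref{lem:test} applies with $\varepsilon\simeq H^2/(\alpha h^2)+H^4/r^4$. The last assertion is the case $j=1$, and it is trivial if $c_0H^{-2}<1$.
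\end{proof}

Because many eigenvalues are small, an additional small coarse space cannot help, even if it is nonconforming.

\begin{corollary}\label{cor:rank}
In Theorem \ref{thm:even}, let $H\simeq h$. If $\B_+$ is symmetric positive semidefinite of rank $n$ and $\kappa((\B+\B_+)\A)\le\bar\kappa$, then $\alpha\lesssim\bar\kappa$ or $n+1\gtrsim\bar\kappa^{-1/2}h^{-2}$.
\end{corollary}
\begin{proof}
We may assume $n+1\le c_0H^{-2}$. By interlacing, the smallest eigenvalue of $(\B+\B_+)\A$ is at most $\theta_{n+1}$, while the largest is $\gtrsim1$. Hence $\bar\kappa^{-1}\lesssim\alpha^{-1}+(n+1)^2h^4$.
\end{proof}

\subsection{Sharpness}
We now prove the reverse bound for $\Bv$ under (a). In this case \eqref{eq:energy} and \eqref{eq:condensed} give $\langle\A g,g\rangle\simeq\min_{\tr\uv=g}\en{\uv}^2$. The next lemma shows that the bar forces are the only obstruction.

\begin{lemma}\label{lem:decomp}
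Under (a), every discrete velocity $\uw$, with trace $g$, satisfies
\[
\langle\Bv^{-1}g,g\rangle\lesssim\en{\uw}^2+\alpha\|c(w)\|^2 .
\]
\end{lemma}
\begin{proof}
Put $N^2=\pen{\uw}^2+\|c(w)\|^2$. Let $u$ be the continuous piecewise $\mathcal P^k$ field obtained by averaging $w$ at the interior Lagrange nodes and setting it to zero on $\partial\Omega$. The standard estimate for this average and \eqref{eq:fulljump} give
\[
h^{-2}\|w-u\|^2+h^{-1}\sum_e\|\hat w-\Pi(u\cdot t)\|_e^2\lesssim N^2 .
\]
Expand $\uw-u$ in an $L^2$-stable basis of edge and element functions. The trace of each term lies in some $\G_z$. By inverse inequalities and $\tau\le h^{-2}$, the energies of the terms sum to $O(\alpha N^2)$.

Let $u_0\in S_0^2$ be the Scott--Zhang interpolant of $u$ \cite{SZ90}, and write
\[
u=u_0+\sum_zu_z,\qquad u_z=I_k\big(\eta_z(u-u_0)\big).
\]
Each $u_z$ is continuous, so it has zero penalty, and $\tr u_z\in\G_z$. Since $h^{-1}\|u-u_0\|+\|\nabla u_0\|\lesssim\|\nabla u\|$,
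\[
a_0(u_0,u_0)+\sum_z\en{u_z}^2\lesssim\tau\|u\|^2+\|\nabla u\|^2\lesssim\en{\uw}^2+N^2 .
\]
The claim follows from \eqref{eq:split}.
\end{proof}

\begin{lemma}\label{lem:spectra}
Let $k$ be even, let $\Omega$ be simply connected, and let $m\ge1$.
\begin{enumerate}
\item[(i)] The map $s:S_0\to\ker\E$ is a bijection.
\item[(ii)] We have $\|\phi\|\lesssim m^{-1}\|s(\phi)\|$ on a subspace of $S_0$ of codimension at most $m-1$.
\item[(iii)] We have $\|c\|^2\lesssim(mh^2)^{-1}\|\E c\|^2$ on a subspace of $(\ker\E)^\perp$ of codimension at most $m-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify a vertex vector $y$ with its piecewise linear interpolant $y_h$. The three edge stretches of a triangle determine the symmetric gradient on it. Hence
\begin{equation}\label{eq:stretch}
\|\E^{\mathrm T}y\|\simeq\|D(y_h)\|,\qquad\|y\|\simeq h^{-1}\|y_h\| .
\end{equation}
Thus $\ker\E^{\mathrm T}$ consists of the rigid motions. If the mesh has $n_v$ vertices, then $\dim\ker\E=\#\Eh-2n_v+3$, which equals $\dim S_0$ by Euler's formula. If $s(\phi)=0$, then the zero extension of $\phi$ is affine, so $\phi=0$. This proves (i).

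For $\phi,\chi\in S_0$, integration by parts gives
\[
|(\nabla\phi,\nabla\chi)|=\Big|\sum_es(\phi)_e\int_e\chi\,ds\Big|\lesssim\|s(\phi)\|\,\|\chi\|.
\]
So the discrete Dirichlet Laplacian satisfies $\|\Delta_h\phi\|\lesssim\|s(\phi)\|$. The $m$-th eigenvalue of $-\Delta_h$ is at least the continuous one, which is $\gtrsim m$ by Weyl's law. Taking $\phi$ orthogonal to the first $m-1$ discrete eigenfunctions proves (ii).

By Korn's inequality and Weyl's law for the Neumann Laplacian, the $m$-th nonzero eigenvalue of $\|D(y)\|^2/\|y\|^2$ on $H^1(\Omega)^2$ is $\gtrsim m$. By \eqref{eq:stretch} and the min--max principle, the $m$-th nonzero eigenvalue of $\E\E^{\mathrm T}$, and hence of $\E^{\mathrm T}\E$, is $\gtrsim mh^2$. This proves (iii). If $m$ exceeds the dimension of the space in (ii) or (iii), we take the zero subspace.
\end{proof}

\begin{theorem}[Spectrum of the Fu--Kuang preconditioner]\label{thm:sharp}
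Let $k$ be even, $\lambda\lesssim1$, and $\Omega$ simply connected. The eigenvalues of $\Bv\A$ satisfy
\[
\theta_j\simeq\min\{1,\ \alpha^{-1}+j^2h^4\},\qquad1\le j\le\dim\G .
\]
In particular, $\kappa(\Bv\A)\simeq\min\{\alpha,h^{-4}\}$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:even} with $H=h$ and from $\theta_{\max}\lesssim1$. For the lower bound, let $g\in\G$ and let $\uv$ be its minimizer in \eqref{eq:condensed}. Lemma \ref{lem:decomp} and \eqref{eq:frame} give $\theta_1\gtrsim\alpha^{-1}$ at once.

Next, split $c(g)=s(\phi)+c^\perp$ with $\phi\in S_0$ and $c^\perp\perp\ker\E$. For an interior vertex $z$, put
\[
\uv_z=(b\curl\eta_z,\ 0).
\]
Its tangential traces are multiples of $L_k$, so $\pen{\uv_z}=0$. Its normal trace vanishes on the boundary of the star of $z$, so $\tr\uv_z\in\G_z$. Moreover, $c(v_z)=s(\eta_z)$ and $\en{\uv_z}^2\lesssim h^{-2}$. Hence $\uw=\uv-\sum_z\phi(z)\uv_z$ satisfies $c(w)=c^\perp$, and
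\[
\sum_z\phi(z)^2\en{\uv_z}^2\lesssim h^{-4}\|\phi\|^2,\qquad\en{\uw}^2\lesssim\en{\uv}^2+h^{-4}\|\phi\|^2 .
\]
Applying Lemma \ref{lem:decomp} to $\uw$ and using \eqref{eq:split}, we obtain
\[
\langle\Bv^{-1}g,g\rangle\lesssim\langle\A g,g\rangle+h^{-4}\|\phi\|^2+\alpha\|c^\perp\|^2 .
\]

Both $\phi$ and $c^\perp$ depend linearly on $g$, and $\|s(\phi)\|\le\|c(g)\|$ and $\E c^\perp=\E c(g)$. By Lemma \ref{lem:spectra} and \eqref{eq:frame}, on a subspace of $\G$ of codimension at most $2m-2$ we have
\[
\langle\Bv^{-1}g,g\rangle\lesssim\big(1+(mh^2)^{-2}+(mh^2)^{-1}\big)\langle\A g,g\rangle .
\]
Thus $\theta_{2m-1}\gtrsim\min\{1,m^2h^4\}$. Taking $m=\lfloor(j+1)/2\rfloor$ completes the proof.
\end{proof}

\begin{remark}
Under (a), the projection is the only cause of the deterioration. Suppose that $\hat v$ has degree $k$ and that $\Pi$ is omitted. Then the penalty controls the whole jump, and the proof of Lemma \ref{lem:decomp} works with $N=\pen{\uw}$. The same preconditioner is then uniform in $\alpha$.
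\end{remark}

\section{Examples Covering Odd Degrees and the Stokes Limit}\label{sec:examples}
\subsection{The uniform mesh}
Let $\Omega=(0,1)^2$ be divided into squares of side $\ell$, each cut by its diagonal in the direction $(1,1)$. Then $h=\sqrt2\,\ell$. Horizontal edges are oriented to the right. We first work on the infinite mesh with $\ell=1$.

\begin{lemma}\label{lem:periodic}
For every $k\ge1$ there are a continuous piecewise $\mathcal P^{k+1}$ function $\psi^*$ and edge values $c^*,\gamma^*$, all $2$-periodic in both directions, with the following properties.
\begin{enumerate}
\item[(i)] $\jmp{\nabla\psi^*}\cdot n_e=c_e^*L_k$ on every edge.
\item[(ii)] The sum of $\gamma_e^*c_e^*$ over a period cell is positive.
\item[(iii)] For every point $x_0$ there is a $y^*$ with $\E^{\mathrm T}y^*=\gamma^*$ and $|y^*(z)|\lesssim|z-x_0|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be even. An affine change of variables multiplies the normal derivative jump of a continuous function by a positive constant on each edge. We may therefore construct $\psi^*$ on the equilateral mesh. On a triangle centered at the origin, with cubic bubble $B_K$, take
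\[
\psi^*=\beta|x|^2+B_K(x)\,q(|x|^2),\qquad\deg q\le(k-2)/2 .
\]
Parametrize an edge by $\sigma\in[-1,1]$. There $|x|^2$ is a nonconstant affine function of $\sigma^2$. The derivative $\partial_\nu|x|^2$ is a positive constant, and $\partial_\nu B_K$ is a nonzero multiple of $1-\sigma^2$. The polynomial $(L_k-1)/(1-\sigma^2)$ is even and has degree $k-2$. So we can choose $\beta$ and $q$ such that $\partial_\nu\psi^*=-L_k$ on one edge, and hence by symmetry on all three. Using this polynomial on every triangle gives a continuous function that satisfies (i) with all $c_e^*>0$. On the original mesh, take $\gamma_e^*=|e|$ and $y^*(z)=z-x_0$.

Let $k$ be odd. On $[-1,1]^2$ put
\[
\Psi(\xi_1,\xi_2)=\xi_1L_k(\xi_2)+\xi_2L_k(\xi_1)-L_k'(1)\,\xi_1\xi_2 .
\]
This polynomial is odd in each variable. Since $L_k'$ is even,
\[
\partial_2\Psi(\xi_1,\pm1)=L_k(\xi_1),\qquad\partial_1\Psi(\pm1,\xi_2)=L_k(\xi_2).
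\]
On the square with lower left corner $(m,n)$, define $\psi^*=(-1)^{m+n}\Psi$ in local coordinates. Then $\psi^*$ is continuous, it is smooth across the diagonals, and (i) holds. On the horizontal edge starting at $(m,n)$ we have $c_e^*=4(-1)^{m+n}$. Take $\gamma_e^*=(-1)^{m+n}$ on that edge, and $\gamma^*_e=0$ on all edges that are not horizontal. If $m_0$ is the first coordinate of $x_0$, then by \eqref{eq:E}
\[
y^*(m,n)=(-1)^{m+n}(m_0-m)\,(1,-1)
\]
satisfies (iii).
\end{proof}

\begin{theorem}[All degrees on the uniform mesh]\label{thm:uniform}
On the mesh above, let $k\ge1$, $0<\lambda\le\infty$ and $\B\in\mathcal B(H)$. There is a constant $c_0>0$ such that, for every pressure block,
\[
\theta_j,\ \theta_j^+\ \lesssim\ \frac{H^2}{\alpha h^2}\,(1+j\alpha h^2)^2,\qquad1\le j\le c_0H^{-2}.
\]
If $\alpha\le h^{-2}$, both condition numbers are $\gtrsim\alpha h^2/H^2$, and $\kappa(\Bv\A)\simeq\alpha$.
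\end{theorem}
\begin{proof}
Choose discs of radius $r\simeq j^{-1/2}$ and a function $\Phi$ as in the proof of Theorem \ref{thm:even}. For the disc with center $x_0$, let $\chi=\Phi((x-x_0)/r)$ and $\psi=\ell^2\psi^*(x/\ell)$. With $x_e$ the midpoint of $e$, define
\[
v=\curl I_{k+1}(\chi\psi),\qquad\gamma_e=\ell\,\chi(x_e)\gamma_e^* ,
\]
and let $\hat v$ be the average of the two traces $\Pi(v\cdot t)$. Then $\nabla\cdot v=0$, $|v|\lesssim h$ and $|\nabla_hv|\lesssim1$.

On the two triangles at $e$, the gradient of $I_{k+1}\big((\chi-\chi(x_e))\psi\big)$ is $O(h^2/r)$. Therefore
\[
J_e=\ell\,\chi(x_e)c_e^*L_k+O(h^2/r).
\]
Summing over the $O(r^2/h^2)$ edges concerned, and using Lemma \ref{lem:periodic}(ii), we get
\[
a(\uv,\uv)\lesssim r^2+\alpha h^2,\qquad
\langle\gamma,c(v)\rangle=\ell^2\sum_e\chi(x_e)^2\gamma_e^*c_e^*+O(hr)\gtrsim r^2 .
\]

On patch $i$ take $y=\ell\chi(x_i)y^*$, where $y^*$ is the field of Lemma \ref{lem:periodic}(iii) centered at $x_i/\ell$. On $\mathcal E_i$ we then have $|y|\lesssim H$ and $|\gamma_e-(\E^{\mathrm T}y)_e|\lesssim hH/r$. Counting as in \eqref{eq:t3},
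\[
W(\gamma)\lesssim\frac{r^2}{h^2}\Big(\frac{H^2}{\alpha}+\frac{h^2H^2}{r^2}\Big).
\]
We combine the $j$ discs as before. Lemma \ref{lem:test} applies with $\varepsilon\simeq H^2(\alpha h^2)^{-1}(1+\alpha h^2/r^2)^2$, which proves the eigenvalue bounds. The bound on the condition numbers is the case $j=1$, and it is trivial if $c_0H^{-2}<1$.

It remains to show that $\kappa(\Bv\A)\lesssim\alpha$. At $\alpha=\alpha_0$, \cite[Theorem 3.1]{FK} bounds the condition number uniformly in $h$, $\tau$ and $\lambda$ for the Jacobi smoother, and hence also for vertex patches. For $\alpha\geq\alpha_0$ we have $\A_{\alpha_0}\le\A_\alpha\lesssim\alpha\A_{\alpha_0}$. By \eqref{eq:split}, this gives $\theta_1\gtrsim\alpha^{-1}$.
\end{proof}

\subsection{Odd degrees on unstructured meshes}
For even $k$, the kernel of $\E$ on a simply connected domain is spanned by vectors supported on vertex stars. This is why the condition number in Theorem \ref{thm:sharp} saturates as $\alpha\to\infty$. For odd $k$ this spanning property can fail.

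\begin{theorem}[No saturation for odd degrees]\label{thm:odd}
Let $k$ be odd, and fix $\tau$ and $\lambda<\infty$. Fix a mesh with at least four interior vertices of odd valence. Then $\kappa(\Bv\A)\ge C\alpha$ for all $\alpha\ge\alpha_0$, where $C>0$ may depend on the mesh, $\tau$ and $\lambda$.
\end{theorem}
\begin{proof}
Let $Z_z$ be the space of vectors in $\ker\E$ supported on the closed star of $z$. For a boundary vertex, the star is a fan. Its vertices can be removed one at a time, each having two nonparallel edges, until a single edge remains. Hence $Z_z=0$.

Let $z$ be interior, with neighbors $z_1,\dots,z_n$ in counterclockwise order and triangles $K_m=(z,z_m,z_{m+1})$. We solve $\E^{\mathrm T}y=0$ on the star, writing $\perp$ for counterclockwise rotation by a right angle. The edges through $z$ give
\[
y(z_m)=-y(z)+\rho_m(z_m-z)^\perp
\]
for some scalars $\rho_m$. The outer edges then give the cyclic system
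\[
\rho_m+\rho_{m+1}=y(z)\cdot(z_{m+1}-z_m)/|K_m| .
\]
So the space of solutions $y$ has dimension at most three, and exactly two if $n$ is odd. The star has $2n$ edges and $n+1$ vertices. It follows that $\dim Z_z\le1$, and that $Z_z=0$ for odd $n$.

If there are $n_o$ interior vertices, then $\dim\sum_zZ_z\le n_o-4$. On the other hand, Euler's formula gives $\dim\ker\E\ge\#\Eh-2n_v\ge n_o-3$. So there is a nonzero $\gamma\in\ker\E$ orthogonal to every $Z_z$. On each star $\gamma$ lies in the range of $\E^{\mathrm T}$, and therefore $W(\gamma)\le C'/\alpha$.

Since $\E\gamma=0$, the values at the endpoints of the prescribed jumps $\gamma_eL_1t_e$ sum to zero around every vertex. Hence some piecewise linear field has exactly these jumps. For each edge $e$, add on one adjacent triangle a $\mathcal P^k$ field whose trace is $\pm\gamma_e(L_k-L_1)t_e$ on $e$ and zero on the other two edges. With the appropriate signs, the result $v$ has $J_e=\gamma_eL_k$. With $\hat v=\Pi(v\cdot t)$, it has zero penalty and $c(v)=\gamma$. Its energy does not depend on $\alpha$, so Lemma \ref{lem:test} gives $\theta_1\le C''/\alpha$.
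\end{proof}

\section{Conclusion}\label{sec:conclusion}
The uniformity of the Fu--Kuang preconditioner does not extend to the penalty parameter. For even degrees and compressible planar elasticity on a simply connected domain, the loss is exactly $\min\{\alpha,h^{-4}\}$. Under the hypotheses of Theorem \ref{thm:even}, it cannot be removed by enlarging the continuous auxiliary space or by changing the pressure block. A uniform method of this form must use patches of radius $\gtrsim\min\{h\sqrt\alpha,1\}$ or, keeping patches of size $O(h)$, add a nonconforming space whose dimension is a fixed fraction of the number of unknowns.

Our bounds concern eigenvalues, and we make no claim about iteration counts. We have not treated three dimensions, the Stokes limit with $k=2$ on general meshes, or general local smoothers for odd degrees on unstructured meshes.

\begin{thebibliography}{99}
\bibitem{ASVZ} {\sc P.~F. Antonietti, M.~Sarti, M.~Verani, and L.~T. Zikatanov}, {\em A uniform additive Schwarz preconditioner for high-order discontinuous Galerkin approximations of elliptic problems}, J. Sci. Comput., 70 (2017), pp.~608--630.

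\bibitem{Brenner04} {\sc S.~C. Brenner}, {\em Korn's inequalities for piecewise $H^1$ vector fields}, Math. Comp., 73 (2004), pp.~1067--1087.

\bibitem{CW} {\sc H.~Crapo and W.~Whiteley}, {\em Plane self stresses and projected polyhedra I: the basic pattern}, Structural Topology, 20 (1993), pp.~55--78.

\bibitem{FS83} {\sc M.~Fortin and M.~Soulie}, {\em A non-conforming piecewise quadratic finite element on triangles}, Internat. J. Numer. Methods Engrg., 19 (1983), pp.~505--520.

\bibitem{Fu21} {\sc G.~Fu}, {\em Uniform auxiliary space preconditioning for HDG methods for elliptic operators with a parameter dependent low order term}, SIAM J. Sci. Comput., 43 (2021), pp.~A3912--A3937.

\bibitem{FK} {\sc G.~Fu and W.~Kuang}, {\em Uniform block-diagonal preconditioners for divergence-conforming HDG methods for the generalized Stokes equations and the linear elasticity equations}, IMA J. Numer. Anal., 43 (2023); arXiv:2104.13886.

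\bibitem{GKLS} {\sc J.~Gopalakrishnan, L.~Kogler, P.~L. Lederer, and J.~Sch\"oberl}, {\em Divergence-conforming velocity and vorticity approximations for incompressible fluids obtained with minimal facet coupling}, arXiv:2112.00089.

\bibitem{HLR} {\sc E.~Henr\'iquez, J.~J. Lee, and S.~Rhebergen}, {\em Robust preconditioning for an HDG discretization of the time-dependent Stokes equations}, arXiv:2604.07202.

\bibitem{KLS} {\sc L.~Kogler, P.~L. Lederer, and J.~Sch\"oberl}, {\em A conforming auxiliary space preconditioner for the mass conserving mixed stress method}, arXiv:2207.08481.

\bibitem{LWXZ} {\sc Y.-J. Lee, J.~Wu, J.~Xu, and L.~Zikatanov}, {\em Robust subspace correction methods for nearly singular systems}, Math. Models Methods Appl. Sci., 17 (2007), pp.~1937--1963.

\bibitem{Lehrenfeld10} {\sc C.~Lehrenfeld}, {\em Hybrid discontinuous Galerkin methods for solving incompressible flow problems}, Diploma thesis, RWTH Aachen, 2010.

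\bibitem{LS16} {\sc C.~Lehrenfeld and J.~Sch\"oberl}, {\em High order exactly divergence-free hybrid discontinuous Galerkin methods for unsteady incompressible flows}, Comput. Methods Appl. Mech. Engrg., 307 (2016), pp.~339--361.

\bibitem{MW06} {\sc K.-A. Mardal and R.~Winther}, {\em An observation on Korn's inequality for nonconforming finite element methods}, Math. Comp., 75 (2006), pp.~1--6.

\bibitem{Maxwell} {\sc J.~C. Maxwell}, {\em On reciprocal figures, frames, and diagrams of forces}, Trans. Roy. Soc. Edinburgh, 26 (1870), pp.~1--40.

\bibitem{MS75} {\sc J.~Morgan and R.~Scott}, {\em A nodal basis for $C^1$ piecewise polynomials of degree $n\ge5$}, Math. Comp., 29 (1975), pp.~736--740.

\bibitem{Oikawa15} {\sc I.~Oikawa}, {\em A hybridized discontinuous Galerkin method with reduced stabilization}, J. Sci. Comput., 65 (2015), pp.~327--340.

\bibitem{Pazner} {\sc W.~Pazner}, {\em Subspace and auxiliary space preconditioners for high-order interior penalty discretizations in $H(\mathrm{div})$}, arXiv:2411.14561.

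\bibitem{Schoberl99} {\sc J.~Sch\"oberl}, {\em Multigrid methods for a parameter dependent problem in primal variables}, Numer. Math., 84 (1999), pp.~97--119.

\bibitem{SZ90} {\sc L.~R. Scott and S.~Zhang}, {\em Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp., 54 (1990), pp.~483--493.

\bibitem{SB06} {\sc G.~Stoyan and \'A.~Baran}, {\em Crouzeix--Velte decompositions for higher-order finite elements}, Comput. Math. Appl., 51 (2006), pp.~967--986.

\bibitem{Xu96} {\sc J.~Xu}, {\em The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing, 56 (1996), pp.~215--235.

\bibitem{XZ17} {\sc J.~Xu and L.~Zikatanov}, {\em Algebraic multigrid methods}, Acta Numer., 26 (2017), pp.~591--721.
\end{thebibliography}
\end{document}
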